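# A Short Proof That Values in Zero-Sum Imperfect-Information Games Depend on the Whole Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solvers for imperfect-information games evaluate a history using the reach probabilities of an entire public state. Kovařík and Lisý showed that when the public state is a common-knowledge one, none of these probabilities can in general be omitted. Their proof analyzes the mixed equilibria of a chain of linked matching pennies games. We give a simpler proof based on a single bet that the players may decline. Since declining yields zero, optimal play yields at least zero, and the resulting inequalities join into one line. The argument is self-contained and applies to any two fully mixed ranges that are not proportional.

## 1 Introduction

Look-ahead search stops at a limited depth and replaces the rest of the game by an estimate of its value. Under imperfect information, this estimate needs more input than the history being evaluated. Methods such as CFR-D [Burch et al., 2014] and DeepStack [Moravčík et al., 2017] also supply a *range*, which records how likely each history of the current public state is to be reached. Public states can be enormous [Zhang and Sandholm, 2021], so it is natural to ask whether a part of the range would suffice.

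Kovařík and Lisý [2019, Theorem 12] give a negative answer. In a common-knowledge public state, the reach probability of any history can affect the optimal value of any other, provided that the game continues in a suitable way. The expanded version of their paper calls this property *public state minimality* [Kovařík et al., 2023].

We prove their theorem using a different continuation, inspired by no-trade arguments from economics [Milgrom and Stokey, 1982; Sebenius and Geanakoplos, 1983]. The players are offered a bet that is exactly fair under one range, so that always accepting it is optimal. Under the other range, the bet cannot take place with certainty at the history being evaluated. Section 2 gives the definitions, Section 3 shows the idea on an example, and Section 4 contains the proof and compares it with earlier work.

## 2 Background

### 2.1 Augmented information sets and public states

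We consider finite two-player zero-sum extensive-form games (EFGs) with perfect recall. For a behavioral strategy profile $\sigma$, we write $v_p^\sigma(h)$ for the expected utility of player $p$ when play starts at the history $h$ and follows $\sigma$.

Two non-terminal histories lie in the same **augmented information set** (infoset) of $p$ if $p$ has visited the same information sets, including the current one, and taken the same actions along both. We call $p$ the **owner** of this infoset. Each player's infosets partition the non-terminal histories. We write $g\sim h$ if some infoset contains both $g$ and $h$.

**Definition 1** (Common-knowledge public state [Šustr et al., 2019]). A **common-knowledge public state** $S$ is an equivalence class of the transitive closure of $\sim$. It is **thick** if one of its histories is a proper prefix of another.

From now on, $S$ is a common-knowledge public state that is not thick.

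### 2.2 Ranges and optimal values

A **joint range** $r=(r(h))_{h\in S}$ lists the reach probabilities of the histories in $S$. It is **fully mixed** if all of them are positive. For an infoset $I\subset S$ owned by $p$, let

$$W_r^\sigma(I):=\sum_{h\in I} r(h)\,v_p^\sigma(h).$$

Dividing by $\sum_{h\in I}r(h)$ gives the usual value of $I$. By perfect recall, the resulting weights do not depend on how $p$ plays above $S$. For fully mixed ranges, the compatible root-optimal strategies of Kovařík and Lisý [2019, Definition 6] can therefore be described as follows.

**Definition 2** (Optimal strategies and values). $\mathrm{CROS}(S,r)$ consists of the profiles $\sigma$, played from $S$ onward, such that

$$W_r^\sigma(I)=\max_{\sigma'_p}W_r^{\sigma'_p,\sigma_{-p}}(I)\tag{1}$$

for each player $p$ and each infoset $I\subset S$ of $p$. The set of **optimal values** of $h\in S$ is

$$\mathrm{Val}(h,r):=\{v_1^\sigma(h)\mid\sigma\in\mathrm{CROS}(S,r)\}.$$

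Changing one coordinate of a range may produce a vector that no strategy above $S$ generates. Declaring CROS empty for such vectors would make the question uninteresting. As in the original proof, we instead regard any range as the weights of an initial chance move into $S$, so that (1) keeps its meaning.

## 3 Motivation: a bet on three histories

**Example 3.** Let $S=\{h_0,h_1,h_2\}$, where player 1 confuses $h_0$ with $h_1$ and player 2 confuses $h_1$ with $h_2$. Consider a bet that pays player 1 the amounts $-1,+1,-1$ at these histories and takes place only if both players say yes. A player who knows the history must say yes, while an uncertain player may say no.

If the three histories are equally likely, each uncertain player breaks even against an opponent who says yes. Always saying yes is thus optimal, and $-1$ is an optimal value of $h_0$.

Now halve the weight of $h_2$, and let $b_i$ be the probability that the bet takes place at $h_i$ under optimal play. Neither uncertain player tolerates an expected loss. For player 1 this means $b_0\le b_1$, and for player 2 it means $b_1\le b_2/2$. Hence $b_0\le 1/2$, and $-1$ is no longer an optimal value of $h_0$, even though both players can tell $h_0$ from $h_2$.

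## 4 Dependence of optimal values on the range

### 4.1 The main result

By (1), multiplying a range by a positive constant leaves the optimal values unchanged. We show that every other change between fully mixed ranges can be detected at any prescribed history.

**Theorem 4** (Every part of the range matters). *Let $G$ be an EFG, $S$ a common-knowledge public state that is not thick, $h_0\in S$, and $r$ a fully mixed joint range at $S$.*

*(i) For every fully mixed $r'$ that is not a multiple of $r$, there is an EFG $\tilde G$, differing from $G$ only below $S$, in which $\mathrm{Val}(h_0,r)\neq\mathrm{Val}(h_0,r')$.*

*(ii) If $|S|\ge2$, then for each $g\in S$ there are such $r'$ and $\tilde G$ with $r'$ differing from $r$ only at $g$.*

Part (ii) is Theorem 12 of Kovařík and Lisý [2019]. The condition $|S|\geq 2$ is tacit there and cannot be dropped: if $S=\{h_0\}$, the only optimal value is the minimax value of the game starting at $h_0$, whatever the range.

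**Proof.** Part (ii) follows from (i) by halving $r(g)$. In (i), the ratio $\rho:=r'/r$ is not constant. Exchanging $r$ and $r'$ if necessary, we may assume that it is smaller at some history than at $h_0$. Take a shortest chain $h_0\sim h_1\sim\dots\sim h_n$ to that history, so that $\rho(h_n)<\rho(h_0)$.

For $i=1,\dots,n$, choose an infoset $I_i$ containing $h_{i-1}$ and $h_i$, and let $p_i$ be its owner. Since the chain is shortest, $I_i$ contains no other $h_j$. The sets $I_i$ are therefore distinct, and since consecutive ones overlap, their owners alternate. Let $p_0$ be the opponent of $p_1$.

*The game.* After the move at $h\in S$, each player says *yes* or *no* without learning anything further about the moves of the opponent or chance, and the game ends (Appendix A.1 spells out the tree). A player may say no only if their infoset at $h$ is one of $I_1,\dots,I_n$. If $h=h_i$ and both say yes, the opponent of $p_i$ pays $p_i$ the prize $1/r(h_i)$. All other utilities are zero.

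Given $\sigma$, let $b_i$ be the probability that both players say yes when play starts at $h_i$. The owner of $I_i$ wins the bet at $h_i$ and loses it at $h_{i-1}$, so for any range $s$,

$$W_s^\sigma(I_i)=\frac{s(h_i)}{r(h_i)}\,b_i-\frac{s(h_{i-1})}{r(h_{i-1})}\,b_{i-1}.\tag{2}$$

Since $v_{p_0}^\sigma(h_0)=b_0/r(h_0)$ and $v_2^\sigma=-v_1^\sigma$, it suffices to prove the following two claims.

*Under $r$, some optimal profile has $b_0=1$.* Let both players always say yes. If $p_i$ alone deviates, we still have $b_{i-1}=b_i$, because $p_i$ cannot tell $h_{i-1}$ from $h_i$. By (2), the value of $I_i$ stays at zero. At all other infosets, the owner has no influence on the utility. Thus (1) holds.

*Under $r'$, every optimal profile has $b_0<1$.* By saying no at $I_i$, its owner makes (2) equal to zero. An optimal $\sigma$ therefore has $W_{r'}^\sigma(I_i)\ge0$ for every $i$, which gives

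$$\rho(h_0)\,b_0\le\rho(h_1)\,b_1\le\dots\le\rho(h_n)\,b_n\le\rho(h_n)<\rho(h_0).\qquad\square$$

### 4.2 Unique values

Theorem 4 compares sets of values, which might overlap. When $g$ becomes unreachable, as it does in the original proof, a different choice of prizes removes this ambiguity. The proof of the following supplement is in Appendix A.2.

**Proposition 5** (Separation by unique values). *Let $G$, $S$, $h_0$, and $r$ be as in Theorem 4, with $|S|\ge2$. Let $g\in S$, and obtain $r'$ from $r$ by setting $r'(g)=0$. Then in some EFG that differs from $G$ only below $S$, the sets $\mathrm{Val}(h_0,r)$ and $\mathrm{Val}(h_0,r')$ are distinct singletons.*

### 4.3 Relation to earlier arguments

We take two things from Kovařík and Lisý [2019]: the chain of indistinguishable histories, and the plan of exhibiting a value under one range and excluding it under the other. They attach matching pennies games to the chain and a one-player decision to its end. They then assume that an equilibrium has value $1/2$ at $h_0$, show by induction on indifference conditions that it is uniform along the whole chain, and derive a contradiction. The construction has four cases, according to who owns the first and last link, and one of them is written out. The proof in [Kovařík et al., 2023] starts from the same chain, and Zhang and Sandholm [2021] use a related chain of matching pennies games as a running example.

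The proof of Theorem 4 never has to determine what an equilibrium under $r'$ looks like. It checks one constant profile and uses one deviation, saying no. The induction on mixed strategies and the four cases disappear, and no history becomes unreachable. The same argument covers $g=h_0$ and arbitrarily small changes of the range. Kovařík and Lisý remark, without proof, that their result should extend to nearly arbitrary pairs of ranges and to thick states. Part (i) gives the first extension for fully mixed ranges. We do not treat thick states.

The mechanism of the bet comes from economics. That players with a common prior cannot both expect to gain from an agreed bet is the no-trade principle of Milgrom and Stokey [1982] and Sebenius and Geanakoplos [1983]. Carroll [2016] studies how refusals spread when a deal needs the consent of two privately informed agents. The induction used for Proposition 5 is a contagion argument in the style of Rubinstein [1989]. We borrow these ideas, but our proofs invoke no result from these papers.

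## 5 Conclusion

We gave a short proof that the optimal values of a history can depend on every coordinate of the range at its common-knowledge public state. The option to decline a bet yields one inequality per infoset, and these inequalities carry a change in the range along a chain of any length. For fully mixed ranges, the overall scale is the only information that can always be discarded without affecting the set of optimal values.

## A Appendix

### A.1 The extensive form of the bet

Each $h\in S$ keeps its acting player (possibly chance) and its actions. For each action $a$ at $h$, we replace the subtree at $ha$ by an answer of player 1 followed by an answer of player 2. The utilities do not depend on $a$. Because $S$ is not thick, the replaced subtrees are disjoint and contain no history of $S$.

Below $h$, a player observes exactly their own infoset at $h$, their own actions from $h$ onward, and the number of moves made since $h$. These observations determine which answers are available and preserve perfect recall. They also leave $S$ a non-thick public state with the same infosets.

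The move counter only refines the augmented partition below $S$, which Kovařík and Lisý [2019] permit. Without it, $S$ would be the upper frontier of its public state, and the strategies and the sums in (1) would be the same.

### A.2 Proofs

**Proposition 5** (Separation by unique values). *Let $G$, $S$, $h_0$, and $r$ be as in Theorem 4, with $|S|\ge2$. Let $g\in S$, and obtain $r'$ from $r$ by setting $r'(g)=0$. Then in some EFG that differs from $G$ only below $S$, the sets $\mathrm{Val}(h_0,r)$ and $\mathrm{Val}(h_0,r')$ are distinct singletons.*

**Proof.** We use the game from Theorem 4, with a chain and prizes specified below. For ranges with zeros, the original definition of CROS also requires optimality at infosets of weight zero, under limiting beliefs. This adds no condition here. Each $I_i$ contains two histories and so has positive weight, and the owners of the other infosets cannot influence the utility.

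Let $x_i$ be the probability that $p_i$ says yes when play starts in $I_i$, and set $x_0=x_{n+1}=1$. At most one player observes the action taken at $h_i$, so the two answers are independent and $b_i=x_ix_{i+1}$. Player $p_i$ controls $x_i$, but neither $x_{i-1}$ nor $x_{i+1}$.

Suppose first that $g\ne h_0$. Take a shortest chain from $h_0$ to $h_n=g$, and let the prize at $h_i$ be $2^i/r(h_i)$. Then

$$W_r^\sigma(I_i)=2^{i-1}x_i\,(2x_{i+1}-x_{i-1}).$$

If $x_{i+1}=1$, the unique maximizer is $x_i=1$. Going down from $x_{n+1}=1$, we see that $\sigma$ is optimal under $r$ exactly when all $x_i$ equal 1, and then $b_0=1$.

Under $r'$, the inequalities $W_{r'}^\sigma(I_i)\ge0$ read

$$b_0\le2b_1\le\dots\le2^{n-1}b_{n-1}\le0,$$

so every optimal profile has $b_0=0$. One such profile is $x_1=\dots=x_n=0$. Indeed, the owner of $I_i$ could gain only at $h_i$, where either the opponent says no ($i<n$) or the weight is zero ($i=n$).

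If $g=h_0$, take $n=1$ and any $h_1\ne h_0$ with $h_1\sim h_0$. Let the prizes at $h_0$ and $h_1$ be $2/r(h_0)$ and $1/r(h_1)$. Then $W_r^\sigma(I_1)=-x_1$ and $W_{r'}^\sigma(I_1)=x_1$. Optimality therefore means $b_0=x_1=0$ under $r$ and $b_0=x_1=1$ under $r'$.

In both cases, $v_1^\sigma(h_0)$ is a fixed non-zero multiple of $b_0$, which completes the proof. $\square$
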